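\documentclass[final,5p,times]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,enumerate}
\biboptions{authoryear}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\KL{\mathcal{KL}}
\def\Nb{\mathcal{N}}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\dist{\operatorname{dist}}
\def\rank{\operatorname{rank}}
\def\mer{\hfill $\circ$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\begin{document}

\begin{frontmatter}

\title{Sharp limits of stabilization based on approximate discrete-time models for linearly controllable analytic plants of order at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

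\begin{abstract}
Digital controllers for nonlinear plants are commonly designed on an approximate discrete-time model. Under fast sampling, exponential stability is known to pass to the plant if the model is consistent and the control law is Lipschitz uniformly in the sampling period $T$. We determine how much of this is necessary. We consider disturbance-free static state feedback, an analytic plant of order $n\ge 3$ with controllable linearization, and an analytic model whose continuous-time limit admits a smooth, globally asymptotically and locally exponentially stabilizing feedback. Our first result is that, unless the vector fields of the model and of the plant are everywhere parallel, some smooth feedback stabilizes the model and gives the plant a periodic orbit. Hence there are no ``conservative'' models, although these do exist for $n=2$. Our second result concerns consistent but inexact models and locally bounded laws with Lipschitz constant $O(L(T))$. Stability passes to the plant for all such laws if and only if $L(T)=O(1)$ under nonuniform sampling, and if and only if $L(T)=o(\ln(1/T))$ under uniform sampling. Neither threshold depends on the order of accuracy of the model. Beyond them, even practical stability can be lost.
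\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The map that takes one sample of the state of a nonlinear plant to the next is rarely available in closed form. Discrete-time control design therefore works with a substitute, such as the Euler model or another Runge-Kutta model. The procedure is justified if a law that stabilizes the substitute also stabilizes the plant once sampling is fast enough.

Sufficient conditions for this to happen are well developed. \citet{NTK99} and \citet{NT04} obtained semiglobal practical stability, and extensions cover disturbances \citep{NL02} and measurement errors under nonuniform sampling \citep{VH19}. \citet{VCH21} obtained an asymptotic result, namely the transfer of semiglobal exponential input-to-state stability. Their condition, Robust Equilibrium-Preserving Consistency (REPC), has two ingredients. The one-step error must be $o(T)$, where $T$ is the sampling period, and the closed-loop map must have Lipschitz constant $1+O(T)$. The first is a requirement on the model. The second is essentially a bound, uniform in $T$, on the gain of the control law. \citet{VH22} related the resulting stability properties to those of a continuous-time limit; see also \citet{Lin20} and \citet{Pro20} for emulated controllers.

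Much less is known about necessity. Examples show that the hypotheses cannot simply be deleted. The best known is the dead-beat law for the Euler model of the triple integrator, whose gain is of order $T^{-3}$ and which destabilizes the plant for every $T$ \citep{NTK99,NT04}. Such examples leave two questions open. Must the model be consistent, or can it err on the safe side, say by ignoring friction? And how fast may the gain grow as $T\to0$, particularly if a more accurate model is used? \citet{VCH21} asked whether REPC is necessary for the multistep property on which their proof rests. We ask instead whether its two ingredients are necessary for the design method to be valid.

This paper answers both questions for disturbance-free static state feedback. The plant is assumed analytic, of order $n\ge3$, with controllable linearization. The model is assumed analytic, with a continuous-time limit that some smooth feedback makes globally asymptotically and locally exponentially stable.

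Theorem~\ref{thm:rigid} shows that the model must be consistent up to a rescaling of time. If its vector field is not everywhere parallel to that of the plant, then any such feedback can be altered in an arbitrarily small ball so that it still stabilizes the model, while the plant acquires a periodic orbit. This is false for $n=2$.

Theorem~\ref{thm:threshold} gives the exact growth of gain that a consistent but inexact model tolerates. Under nonuniform sampling it tolerates none, so the uniform Lipschitz condition of \citet{VCH21} cannot be replaced by any weaker bound on the gain. Under uniform sampling it tolerates precisely the gains that are $o(\ln(1/T))$. These thresholds are the same for all plants in the class and for all orders of accuracy. The laws that fail beyond them are locally bounded uniformly in $T$, stabilize the model exponentially for all sufficiently fine sampling sequences, and do not stabilize the plant even practically. To our knowledge, neither result has a counterpart in the literature. The sufficiency half of Theorem~\ref{thm:threshold} is the comparison argument of \citet{NTK99} and \citet{VCH21} with the constants tracked; the new content lies in the converses.

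Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and the constructions behind them. Section~\ref{sec:example} treats a chain of integrators with friction, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about the origin is $\B_r$, and $y_+:=\max\{y,0\}$. Smooth means $C^\infty$ and analytic means real analytic. The class $\KL$ has its usual meaning. The exterior product $a\wedge b$, or $a\wedge b\wedge c$, vanishes exactly when its factors are linearly dependent. Following \citet{VCH21}, $\Phi(T)$ is the set of sequences $\{T_i\}$ with values in $(0,T)$.

The maps called $f$, $g$ and $d$ below vanish at the origin. For these maps we write $f_\epsilon(y):=f(\epsilon y)/\epsilon$, where $y$ collects all the arguments, and $f_0$ for the linear part. Thus $f_\epsilon(y)$ is smooth in $(y,\epsilon)$, also at $\epsilon=0$.

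\subsection{Discrete-time models}

The plant is
\begin{equation}
\label{eq:plant}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}

\begin{assumption}
\label{as:plant}
The map $f$ is analytic, $f(0,0)=0$, $n\ge3$, and the linearization $f_0(x,u)=Ax+Bu$ is controllable.
\end{assumption}

The input is held constant between the instants $t_0=0$, $t_{k+1}=t_k+T_k$. The samples then obey $x_{k+1}=F^e(x_k,u_k,T_k)$, where $F^e(x,u,\cdot)$ is the solution of \eqref{eq:plant} from $x$ under the constant input $u$.

\begin{definition}
\label{def:model}
A \emph{model} is a map $F^a(x,u,T)=x+TG^a(x,u,T)$, where $G^a$ is analytic on a neighborhood of $\R^n\times\R^m\times\{0\}$ and $G^a(0,0,T)=0$. Its \emph{generator} is $g:=G^a(\cdot,\cdot,0)$. The model is \emph{consistent} if $g=f$. It is \emph{inexact} if it does not coincide with $F^e$ on any such neighborhood.
\end{definition}

The exact map $F^e$ is a consistent model. So is every explicit or implicit Runge-Kutta scheme whose weights add up to one, where in the implicit case the stages are those given by the implicit function theorem at $T=0$.

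A control law has the form $u_k=U(x_k,T_k)$. For $\diamondsuit=a,e$ it yields the closed loop
\begin{equation}
\label{eq:cl}
x_{k+1}=\bar F^\diamondsuit(x_k,T_k):=F^\diamondsuit(x_k,U(x_k,T_k),T_k).
\end{equation}

\subsection{Definitions and stability properties}

\begin{definition}
A \emph{stabilizer} of $g$ is a smooth map $\alpha:\R^n\to\R^m$ with $\alpha(0)=0$ such that the origin of $\dot x=g(x,\alpha(x))$ is globally asymptotically stable and has a Hurwitz Jacobian matrix.
\end{definition}

The solutions under a stabilizer decay exponentially, uniformly over bounded sets of initial states.

\begin{definition}
Let $L:(0,1)\to[1,\infty)$. A law $U$ \emph{has gain} $L$ if $U(0,T)=0$ and for each $M>0$ there are $C,T^u>0$ such that
\[
|U(x,T)|\le C,\quad |U(x,T)-U(y,T)|\le CL(T)|x-y|
\]
for all $x,y\in\B_M$ and $T\in(0,T^u)$.
\end{definition}

\begin{definition}
\label{def:stab}
Under varying sampling rate (VSR), the closed loop \eqref{eq:cl} is
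\begin{enumerate}[i)]
\item \emph{semiglobally exponentially stable} (ES-VSR) if for each $M>0$ there are $K\ge1$ and $\lambda,T^\star>0$ such that $|x_k|\le K|x_0|e^{-\lambda t_k}$ for all $k$, $x_0\in\B_M$ and $\{T_i\}\in\Phi(T^\star)$;
\item \emph{semiglobally practically stable} (PS-VSR) if there is $\beta\in\KL$ such that for each $M,\delta>0$ there is $T^\star>0$ with $|x_k|\le\beta(|x_0|,t_k)+\delta$ for all $k$, $x_0\in\B_M$ and $\{T_i\}\in\Phi(T^\star)$.
\end{enumerate}
The properties ES-US and PS-US, for uniform sampling, are obtained by admitting only constant sequences $\{T_i\}$.
\end{definition}

If $K$ and $\lambda$ do not depend on $M$, then ES-VSR is the disturbance-free case of the SE-ISS-VSR property of \citet{VCH21}. Remark~\ref{rem:global} covers that case.

\begin{definition}
A model $F^a$ is \emph{VSR-safe for gain} $L$ if every law of gain $L$ that makes $\bar F^a$ ES-VSR also makes $\bar F^e$ ES-VSR. It is \emph{US-safe for gain} $L$ if the same holds with ES-US in both places.
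\end{definition}

\section{Main results}
\label{sec:main}

\subsection{Necessity of consistency up to time rescaling}

Our first result says that any error in the direction of the vector field can be exploited by some stabilizing design.

\begin{theorem}
\label{thm:rigid}
Let Assumption~\ref{as:plant} hold, and let $F^a$ be a model whose generator satisfies $f\wedge g\not\equiv0$. Let $\alpha$ be a stabilizer of $g$ and let $r>0$. Then there is a stabilizer $\tilde\alpha$ of $g$, equal to $\alpha$ outside $\B_r$, such that $\dot x=f(x,\tilde\alpha(x))$ has a nonconstant periodic solution. Under the law $U(x,T)=\tilde\alpha(x)$, the closed loop $\bar F^a$ is ES-VSR and $\bar F^e$ is not PS-US.
\end{theorem}

The proof is in \ref{app:rigid}. If the equilibria of the plant are nondegenerate, the theorem becomes an equivalence.

\begin{corollary}
\label{cor:rigid}
Let Assumption~\ref{as:plant} hold, and suppose that the Jacobian of $f$ with respect to $(x,u)$ has rank $n$ wherever $f$ vanishes. Let $g$ be the generator of a model and have a stabilizer. Then every stabilizer of $g$ is a stabilizer of $f$ if and only if $g=\omega f$ for an analytic scalar function $\omega(x,u)$ with $\omega(0,0)>0$.
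\end{corollary}

\begin{proof}
If every stabilizer of $g$ is a stabilizer of $f$, then $f\wedge g\equiv0$ by Theorem~\ref{thm:rigid}. This defines an analytic $\omega$ on the dense set where $f\ne0$. Near a zero of $f$, its components $f^1,\dots,f^n$ are part of a system of analytic coordinates. The identity $g^1f^2=g^2f^1$ shows that $g^1$ vanishes on $\{f^1=0\}$, so $\omega=g^1/f^1$ extends analytically. Under a common stabilizer, the two closed-loop Jacobians are Hurwitz and differ by the factor $\omega(0,0)$, which is therefore positive.

Conversely, let $g=\omega f$ with $\omega(0,0)>0$, and let $\alpha$ be a stabilizer of $g$. Since $g(x,\alpha(x))\neq0$ for $x\ne0$, the function $\omega(x,\alpha(x))$ has no zeros and is positive. The two closed loops thus have the same oriented orbits and positively proportional Jacobians.
\end{proof}

\subsection{Gain thresholds for consistent models}

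We next take the model to be consistent and let the gain grow as $T\to0$.

\begin{theorem}
\label{thm:threshold}
Let Assumption~\ref{as:plant} hold, let $f$ have a stabilizer, and let $F^a$ be a consistent and inexact model. Then
\begin{enumerate}[i)]
\item $F^a$ is VSR-safe for gain $L$ if and only if
\begin{equation}
\label{eq:bounded}
\limsup_{T\to0}L(T)<\infty;
\end{equation}
\item $F^a$ is US-safe for gain $L$ if and only if
\begin{equation}
\label{eq:log}
\lim_{T\to0}\frac{L(T)}{\ln(1/T)}=0 .
\end{equation}
\end{enumerate}
\end{theorem}

Sufficiency rests on the following variant of \citet[Theorem~3.5 and Lemma~3.7]{VCH21}, which is proved in \ref{app:compare}.

\begin{lemma}
\label{lem:compare}
Let $\bar F^a$ and $\bar F^b$ be closed-loop maps. Suppose that for each $M>0$ there is $C>0$ such that
\begin{align}
&|\bar F^a(x,T)-\bar F^b(y,T)|\notag\\
&\qquad\le(1+CTL(T))|x-y|+CT^2L(T)|x| \label{eq:compare}
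\end{align}
for all $x,y\in\B_M$ and all small $T$. Under \eqref{eq:bounded}, ES-VSR passes from $\bar F^a$ to $\bar F^b$. Under \eqref{eq:log}, ES-US does. The constants $K,\lambda$ for $\bar F^b$ depend only on those for $\bar F^a$.
\end{lemma}

For a consistent model, $G^a-G^e$ vanishes both at $T=0$ and at $(x,u)=0$. Hence $|F^a-F^e|\le CT^2(|x|+|u|)$ on compact sets, and \eqref{eq:compare} holds for $(\bar F^a,\bar F^e)$ under any law of gain $L$. This proves sufficiency in Theorem~\ref{thm:threshold}.

For the same reason, \eqref{eq:compare} holds with $L=1$ between the flow of $\dot x=g(x,\alpha(x))$ and the map $F^a(x,\alpha(x),T)$, for any model with generator $g$. We will use the consequence that \emph{a stabilizer of the generator makes the model ES-VSR}.

Necessity in Theorem~\ref{thm:threshold} follows from a stronger statement, proved in \ref{app:fail}.

\begin{theorem}
\label{thm:fail}
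Under the hypotheses of Theorem~\ref{thm:threshold}, let $\alpha$ be a stabilizer of $f$, let $r>0$, and suppose that \eqref{eq:bounded} fails. Then there are a law $U$ of gain $L$, equal to $\alpha$ outside $\B_r$, and constants $0<r_1<r_2$ such that
\begin{enumerate}[i)]
\item $\bar F^a$ is ES-VSR;
\item for each $T^\star>0$ there is $\{T_i\}\in\Phi(T^\star)$, taking at most two values, for which $\bar F^e$ has a solution with $r_1\le|x_k|\le r_2$ for all $k$.
\end{enumerate}
In particular, $\bar F^e$ is not PS-VSR. If \eqref{eq:log} fails, then $U$ can be chosen so that the sequences in ii) are constant, and $\bar F^e$ is not PS-US.
\end{theorem}

The two thresholds differ for a simple reason. An error made with period $T$ is a power of $T$, and a gain $L$ can amplify it by a factor $e^{cL}$ per unit time. Under nonuniform sampling, the error made with one period can be amplified by the gain that belongs to a much shorter one.

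\begin{remark}
\label{rem:global}
If $\alpha$ makes $\dot x=g(x,\alpha(x))$ globally exponentially stable, so does every stabilizer that agrees with $\alpha$ outside a bounded set. The proofs then give constants $K,\lambda$ independent of $M$ in Theorems~\ref{thm:rigid} and~\ref{thm:fail}. For plants with such a stabilizer, Theorem~\ref{thm:threshold} therefore also holds when this independence is required in Definition~\ref{def:stab}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:threshold} concerns what can be inferred from the stability of the model and a bound on the gain. A particular high-gain law may still be validated by additional information, such as a Lyapunov function that is Lipschitz uniformly in $T$ \citep{NTK99}.
\end{remark}

\subsection{Closed curves that the model cannot follow}
\label{sec:tools}

Both converses are proved by making the plant circulate along a closed curve that the model must leave and never revisit. The curves are built for the linearization and then placed near the origin.

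A \emph{template} for a linear system is a stabilizer that coincides with one linear map outside a compact subset of $\R^n\setminus\{0\}$. The next lemma inserts a template into a given stabilizer. It is a simple instance of uniting local and global feedbacks \citep[cf.][]{AP10} and is proved in \ref{app:insert}.

\begin{lemma}
\label{lem:insert}
Let $\alpha$ be a stabilizer of $g$, let $\hat\alpha$ be a template for $g_0$, and let $r>0$. Let $\psi^\epsilon:\R^n\to\R^m$ be smooth maps, supported in a fixed compact subset of $\R^n\setminus\{0\}$, that tend uniformly to zero as $\epsilon\to0$. For all small $\epsilon>0$ there is a stabilizer $\alpha^\epsilon$ of $g_\epsilon$ such that
\begin{enumerate}[i)]
\item $\alpha^\epsilon(x)=\alpha(\epsilon x)/\epsilon$ whenever $|\epsilon x|\ge r$;
\item on any given compact set, $\alpha^\epsilon=\hat\alpha+\psi^\epsilon$ for small $\epsilon$;
\item the solutions of $\dot x=g_\epsilon(x,\alpha^\epsilon(x))$ converge to those of $\dot x=g_0(x,\hat\alpha(x))$ as $\epsilon\to0$, uniformly for $t\ge0$ and for initial states in compact sets.
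\end{enumerate}
\end{lemma}

The second tool changes a stabilizer near a thin set. Its use here is reminiscent of the plugs of \citet{Wil66}, with the difference that only the input may be changed.

\begin{lemma}
\label{lem:thin}
Let $\alpha$ be a stabilizer of $g$, let $\Gamma\subset\R^n\setminus\{0\}$ be compact, and let $\kappa$ be a smooth feedback defined near $\Gamma$. For $x\in\Gamma$, let $\G(x)$ be the convex hull of the vectors $g(x,u)$ with $u$ in the segment $[\kappa(x),\alpha(x)]$. For $x\notin\Gamma$, let $\G(x):=\{g(x,\alpha(x))\}$. Suppose that no solution of $\dot x\in\G(x)$ meets $\Gamma$ at arbitrarily large times. Then there is a stabilizer of $g$ that equals $\kappa$ on $\Gamma$ and equals $\alpha$ outside any prescribed neighborhood of $\Gamma$.
\end{lemma}

\begin{proof}
The map $\G$ is upper semicontinuous with nonempty compact convex values. Off $\Gamma$, solutions follow the flow of $g(x,\alpha(x))$. Hence maximal solutions are bounded and complete, the origin is Lyapunov stable, and by hypothesis every maximal solution converges to it. An inclusion with these properties has a smooth, proper, positive definite $V$ such that $\nabla V(x)\cdot v<0$ for all $x\neq0$ and $v\in\G(x)$ \citep{CLS98,TP00}. By compactness, $\nabla V(x)\cdot g(x,u)<0$ for all $x$ near $\Gamma$ and $u\in[\kappa(x),\alpha(x)]$. Take $\alpha+\chi(\kappa-\alpha)$, where $\chi$ is a smooth cutoff that equals one on $\Gamma$ and is supported close to $\Gamma$.
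\end{proof}

The main construction is the next one, proved in \ref{app:gate}. It places periodic orbits of the plant inside hypersurfaces that a stabilizing flow crosses only once. It also arranges that a prescribed error $d$, whatever its sign, points in the direction of crossing somewhere on the orbit.

\begin{prop}
\label{prop:gate}
Let Assumption~\ref{as:plant} hold. Let $d(x,u,\nu)\in\R^n$ be analytic near the origin of $\R^{n+2m}$, with $d(0,0,0)=0$ and $d\wedge f\not\equiv0$. After a linear change of state coordinates, there exist
\begin{itemize}
\item a template $\hat\alpha$ for $f_0$, with field $\hat w(x):=f_0(x,\hat\alpha(x))$;
\item constants $R,W,s_0,\epsilon_0>0$, a compact set $\Nb\subset\R^n\setminus\{0\}$, and a smooth angle $\theta$ with values in $\R/2\pi\mathbb Z$, defined near $\Nb$;
\item functions $\zeta_s:\R^n\to\R$, feedbacks $\kappa_{s,\epsilon}$ defined near $\Nb$, and closed curves $\Gamma_{s,\epsilon}$ in the interior of $\Nb$, all smooth and depending smoothly on $(s,\epsilon)\in[0,s_0]\times[0,\epsilon_0]$,
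\end{itemize}
such that, with $X_{s,\epsilon}(x):=f_\epsilon(x,\kappa_{s,\epsilon}(x))$, the following hold.
\begin{enumerate}[i)]
\item Solutions of $\dot x=\hat w(x)$ that start in $\Nb$ stay in $\B_{R-1}$. On $\B_R$ we have $|\hat w|\le W-1$, and $\nabla\zeta_s\cdot\hat w\ge2/3$ wherever $\zeta_s\le1/4$.
\item On $\Nb$ we have $|\zeta_s|<1/8$, $\nabla\zeta_s\cdot X_{s,\epsilon}=0$ and $\nabla\theta\cdot X_{s,\epsilon}\ge1/2$.
\item $\Gamma_{s,\epsilon}$ lies in $\{\zeta_s=0\}$ and is a periodic orbit of $X_{s,\epsilon}$, asymptotically stable within that hypersurface. The angle $\theta$ maps it bijectively onto $\R/2\pi\mathbb Z$.
\item $\dist(\Gamma_{s,\epsilon},\Gamma_{s',\epsilon})\ge|s-s'|/4$, and $|\zeta_s-\zeta_{s'}|\le|s-s'|/(32W)$ everywhere.
\item For $\epsilon>0$, the function
\[
E_{s,\epsilon}(x):=\nabla\zeta_s(x)\cdot d_\epsilon\big(x,\kappa_{s,\epsilon}(x),D\kappa_{s,\epsilon}(x)X_{s,\epsilon}(x)\big)
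\]
with $s=0$ is positive at some point of $\Gamma_{0,\epsilon}$.
\end{enumerate}
\end{prop}

The argument $\nu$ stands for the rate of change of the input. It is needed in the last tool, proved in \ref{app:defect}, which extracts a suitable $d$ from any consistent inexact model.

\begin{lemma}
\label{lem:defect}
Let Assumption~\ref{as:plant} hold and let $F^a$ be consistent and inexact. There are an integer $q\ge1$, a neighborhood $\mathcal O$ of the origin of $\R^{n+m}$, and a map $d$ as in Proposition~\ref{prop:gate} with the following property. Let $\zeta(x)$ and $\kappa^T(x)$ be smooth in $(x,T)$, with $(x,\kappa^0(x))\in\mathcal O$ and $\zeta(F^e(x,\kappa^T(x),T))\equiv\zeta(x)$. Then
\begin{align}
&\zeta(F^a(x,\kappa^T(x),T))-\zeta(x)\notag\\
&\quad=T^{q+1}\nabla\zeta(x)\cdot d(x,\kappa^0(x),\nu)+O(T^{q+2}),\label{eq:defect}
\end{align}
where $\nu=D\kappa^0(x)f(x,\kappa^0(x))$. The remainder is locally uniform in $x$ and in any additional smooth parameters.
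\end{lemma}

\section{Example}
\label{sec:example}

Consider a chain of integrators with friction,
\begin{equation}
\label{eq:chain}
f(x,u)=(x_2,\dots,x_n,\,u-x_n),
\end{equation}
and a model that ignores the friction, with generator $g(x,u)=(x_2,\dots,x_n,u)$. For $n\ge2$ the two fields are not everywhere parallel.

For $n=2$, every stabilizer $\alpha$ of $g$ is a stabilizer of $f$. The argument is the classical comparison of rotated vector fields \citep{Duff53}. Friction keeps the Jacobian Hurwitz. Both closed loops have the origin as their only equilibrium, and $x_1\alpha(x_1,0)<0$ for $x_1\ne0$. In each open half plane $\pm x_2>0$ the orbits are graphs over $x_1$, and the plant crosses the orbits of the model towards the $x_1$-axis.

Any point off the axis lies strictly between the axis and an arc of a model orbit. The plant solution from that point stays there until it meets the axis, which it can do only strictly closer to the origin than the model orbit. The same situation then recurs in the other half plane. If there are finitely many crossings, the solution is bounded and $x_1$ is eventually monotone, so the solution tends to the origin. If there are infinitely many, they tend to the origin because those of the model do, and local stability gives convergence. Thus the hypothesis $n\ge3$ cannot be removed from Theorem~\ref{thm:rigid}.

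For $n=3$, ignoring friction is still harmless for \emph{linear} designs. The law $u=-a_0x_1-a_1x_2-a_2x_3$ stabilizes $g$ if and only if $a_i>0$ and $a_1a_2>a_0$, and friction only replaces $a_2$ by $a_2+1$. By Theorem~\ref{thm:rigid}, however, each such law can be altered in an arbitrarily small ball so that the frictionless chain remains globally exponentially stable, while the chain with friction oscillates.

Finally, keep $n=3$ and use any consistent Runge-Kutta model of \eqref{eq:chain} itself. This model is rational in $T$, whereas $F^e$ involves $e^{-T}$, so it is inexact. By Theorem~\ref{thm:threshold}, for the gain $1+\sqrt{\ln(1/T)}$ it is US-safe but not VSR-safe. For the gain $1+\ln(1/T)$ it is neither, however high the order of the scheme.

\section{Conclusions}
\label{sec:concl}

We have located the limits of disturbance-free state-feedback design on stabilizable analytic models, for analytic plants of order at least three with controllable linearization. For every stabilizing design to carry over, the model must reproduce the direction of the vector field of the plant. If the model is consistent but inexact, the gain must be $O(1)$ under nonuniform sampling and $o(\ln(1/T))$ under uniform sampling, and these bounds suffice. Raising the order of accuracy enlarges neither class of gains.

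The proofs use analyticity to detect modeling errors near the origin. We have not treated smooth models whose errors are confined to regions away from the origin, nor the gain thresholds for $n\le2$.

\appendix

\section{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

Let $M$ be given and let $K,\lambda$ be the corresponding constants for $\bar F^a$. Put $\T:=\lambda^{-1}\ln(4K)$, and take $C$ from \eqref{eq:compare} for the ball $\B_{(K+1)M}$. Consider a sequence with $T_i\le\bar T<1$ and $L(T_i)\le\bar L$. Let $x_k$ and $y_k$ be the solutions of $\bar F^a$ and $\bar F^b$ from the same $x_0\in\B_M$. As long as $t_k\le\T+1$ and the preceding $y_i$ lie in $\B_{(K+1)M}$, iteration of \eqref{eq:compare} gives
\[
|x_k-y_k|\le CK(\T+1)\,\bar T\bar L\,e^{C\bar L(\T+1)}|x_0|.
\]
Under \eqref{eq:bounded} we may keep $\bar L$ fixed as $\bar T\to0$. Under \eqref{eq:log} and uniform sampling we may take $\bar L=L(\bar T)$. In both cases the factor multiplying $|x_0|$ is below $1/4$ for small $\bar T$.

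By induction, $|y_k|\le(K+1)|x_0|$ while $t_k\le\T+1$, and $|y_k|\le|x_0|/2$ at the first $t_k\ge\T$. Restarting at that instant and repeating, we obtain $|y_k|\le2(K+1)2^{-t_k/(\T+1)}|x_0|$ for all $k$. \qed

\section{Proof of Lemma~\ref{lem:insert}}
\label{app:insert}

Write $g_0(x,u)=A_gx+B_gu$, and let $Sx$ be the linear map associated with $\hat\alpha$. The stabilizing gains for $(A_g,B_g)$ form an open connected set. Indeed, they are the matrices $YX^{-1}$ with $(X,Y)$ in the convex set on which $X$ is positive definite and $A_gX+B_gY$ has negative definite symmetric part.

Take a smooth path $S(\tau)$ of stabilizing gains, equal to $D\alpha(0)$ for $\tau\le1$ and to $S$ for $\tau\ge2$. Let $P(\tau)$ solve the Lyapunov equation of $A_g+B_gS(\tau)$ with right-hand side $-I$. Let $\chi$ be smooth, with $\chi(\tau)=1$ for $\tau\le0$ and $\chi(\tau)=0$ for $\tau\ge1$. With $\tau(x):=\delta\ln(r/|x|)$, define
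\[
\alpha_1(x):=S(\tau(x))x+\chi(\tau(x))\big(\alpha(x)-D\alpha(0)x\big).
\]
Then $\alpha_1=\alpha$ for $|x|\ge r$ and $\alpha_1=Sx$ near the origin. Along $\dot x=g(x,\alpha_1(x))$, the function $V:=x^\top P(\tau(x))x$ satisfies
\[
\dot V\le-|x|^2+C(\delta+|x|)|x|^2\quad\text{on }\B_1 .
\]
The constant $C$, and those comparing $V$ with $|x|^2$, are independent of $\delta$ and $r$. Fix $\delta$ small and decrease $r$ if necessary. Every solution enters $\B_r$, and from there it converges to the origin. Hence $\alpha_1$ is a stabilizer of $g$.

Now put
\[
\alpha^\epsilon(x):=\alpha_1(\epsilon x)/\epsilon+\big(\hat\alpha(x)-Sx\big)+\psi^\epsilon(x).
\]
The last two terms are supported in a fixed compact set $Q\not\ni0$. This gives i) and ii). Under the first term alone, all solutions converge to the origin, and $|x(t)|\le C_1|x(0)|$ for $x(0)\in\B_1$, with $C_1$ independent of $\epsilon\le1$.

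Take a compact $Q'\supset Q$ and $\eta\in(0,1)$ with $C_1\eta<\dist(0,Q)$. After some time $\bar t$, the solutions of $\dot x=g_0(x,\hat\alpha(x))$ from $Q'$ remain in $\B_{\eta/2}$. For small $\epsilon$, the solutions under $\alpha^\epsilon$ are within $\eta/2$ of them on $[0,\bar t]$. From then on they stay in $\B_{C_1\eta}$, never meet $Q$, and converge to the origin. Solutions that never meet $Q'$ also converge to the origin. Thus $\alpha^\epsilon$ is a stabilizer, and iii) follows because $\eta$ can be arbitrarily small. \qed

\section{Proof of Proposition~\ref{prop:gate}}
\label{app:gate}

By \citet{Hey68}, a linear feedback makes $(A,B)$ controllable from a single input direction. All controllable single-input pairs of order $n$ are feedback equivalent. Hence there are a matrix $S_0$, a vector $u^\circ\in\R^m$ and linear coordinates $x=(z_1,z_2,\xi,\sigma)$, with $\xi\in\R^{n-3}$, in which $u=S_0x+u^\circ v$ turns $\dot x=Ax+Bu$ into
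\begin{equation}
\label{eq:normal}
\dot z_1=-z_2+\sigma,\quad\dot z_2=z_1,\quad\dot\xi_j=-j\xi_j+\sigma,\quad\dot\sigma=v .
\end{equation}
Write $\bar x:=(z,\xi)$ and $\theta:=\arg(z_1+iz_2)$. The circle $\Gamma^\circ:=\{|z|=1,\ \xi=0,\ \sigma=0\}$ is a periodic orbit for $v=0$.

\begin{claim}
\label{clm:loops}
Let $\mathcal P$ be the space of solutions $(\gamma,\upsilon)$ of $\dot\gamma=A\gamma+B\upsilon$ that are real trigonometric polynomials of degree at most $N$. If $N$ is large enough, then for each $t$ the map $(\gamma,\upsilon)\mapsto(\gamma(t),\upsilon(t),\dot\upsilon(t))$ takes $\mathcal P$ onto $\R^{n+2m}$.
\end{claim}
\emph{Proof of Claim~\ref{clm:loops}:}
For large integers $l$ and $u\in\mathbb C^m$, the complex solution $e^{ilt}((ilI-A)^{-1}Bu,u)$ gives the vector $((ilI-A)^{-1}Bu,u,ilu)$ at $t=0$. Suppose that a row vector $(p_1,p_2,p_3)$ annihilates all of these. Then the rational function $p_1(yI-A)^{-1}B+p_2+yp_3$ of $y$ has infinitely many zeros and vanishes identically. So $p_2=p_3=0$, and $p_1=0$ by controllability. Finitely many of the vectors therefore span $\mathbb C^{n+2m}$. Take real parts and use translation invariance. \mer

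We fix such an $N\ge1$. Then $\mathcal P$ contains the solution that runs along $\Gamma^\circ$.

\begin{claim}
\label{clm:two}
There are templates $\hat\alpha^\pm$ for $f_0$, with fields $\hat w^\pm$, and smooth functions $\zeta^\pm$ such that
\[
\nabla\zeta^\pm\cdot\hat w^\pm=1-\zeta^\pm,\qquad\pm\partial_\sigma\zeta^\pm>0\quad\text{on }\R^n,
\]
and $\zeta^\pm(\bar x,0)=0$ whenever $(\bar x,0)$ is near $\Gamma^\circ$.
\end{claim}
\emph{Proof of Claim~\ref{clm:two}:}
We first regard $\sigma$ as the input of the $\bar x$-subsystem and use one-sided damping in the style of \citet{JQ78}. Let $a(\bar x)\ge0$ be smooth, equal to one outside a compact subset of $\R^{n-1}\setminus\{0\}$, and with zero set $\{|z|=1,\ z_1\ge0,\ \xi=0\}$.

With $\sigma=-az_1$ we have $\frac{d}{dt}|z|^2=-2az_1^2$, and all solutions are bounded. On an invariant set contained in $\{az_1=0\}$, the vector $z$ rotates. Unless $z=0$, it reaches $z_1<0$, where $a>0$. LaSalle's principle thus gives $z\to0$, and then $\xi\to0$. The linearization is Hurwitz, so $-az_1$ is a template for the subsystem. It is nonnegative on the circle $\{|z|=1,\xi=0\}$.

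By the converse Lyapunov theorem, it remains a template after adding a small bump function that is positive on this circle. Call the result $h(\bar x)$. Then $h>0$ on the circle.

Choose a smooth function $Z(\bar x,\sigma)$ such that
\begin{itemize}
\item $\partial_\sigma Z<0$ and $Z(\bar x,h(\bar x))=0$ everywhere;
\item $Z(\bar x,0)=1$ for $\bar x$ near the circle;
\item $Z=-z_1-\sigma$ outside a compact subset of $\R^n\setminus\{0\}$.
\end{itemize}
For fixed $\bar x$, these conditions prescribe a decreasing function of $\sigma$ for large $|\sigma|$ and at one or two points. The two points are correctly ordered because $h>0$ near the circle. The conditions are convex, so local choices can be glued by a partition of unity in $\bar x$. Near $\bar x=0$ and for large $\bar x$ we use $-z_1-\sigma$ itself.

Define $v$ in \eqref{eq:normal} by the requirement $\dot Z=-Z$, and let $\hat\alpha^+:=S_0x+u^\circ v$. Outside a compact subset of $\R^n\setminus\{0\}$, this feedback is linear with a Hurwitz closed-loop matrix. Hence all solutions are bounded. Their limit sets lie in $\{Z=0\}=\{\sigma=h(\bar x)\}$, on which every solution converges to the origin. Each limit set thus contains the origin, and local stability shows that $\hat\alpha^+$ is a template.

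Set $\zeta^+:=1-Z$, $\zeta^-(x):=\zeta^+(-x)$ and $\hat\alpha^-(x):=-\hat\alpha^+(-x)$. \mer

Near $\Gamma^\circ$, the two flows cross the same hyperplane $\{\sigma=0\}$ in opposite directions. We now perturb this hyperplane and choose the sign last.

Let $\Nb$ be a closed tubular neighborhood of $\Gamma^\circ$. Take it so thin that near $\Nb$ we have $\zeta^\pm(\bar x,0)=0$, $|\zeta^\pm|\le1/16$, and $\dot\theta=1-z_2\sigma/|z|^2\ge3/4$ along \eqref{eq:normal}. Choose $R$ and $W$ so that the first two assertions of i) hold for both signs. Choose $s_0\le1$ so that the circles $\{|z|^2=1+s,\ \xi=0,\ \sigma=0\}$, $0\le s\le s_0$, lie in the interior of $\Nb$.

Let $\chi$ be a cutoff that equals one near $\Nb$ and has compact support in $\{z\ne0\}$. Define
\begin{align*}
\varsigma_s(x)&:=\sigma+\eta\,\chi(x)(|z|^2-1-s)z_1+\varphi(x),\\
\zeta^\pm_s(x)&:=\zeta^\pm(\bar x,\varsigma_s(x)),\\
\kappa^\pm_{s,\epsilon}(x)&:=S_0x+\psi(x)+u^\circ v(x).
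\end{align*}
Here $\eta>0$ and the compactly supported smooth maps $\varphi,\psi$ are still to be chosen. The function $v$ is defined near $\Nb$ by $\nabla\zeta_s^\pm\cdot f_\epsilon(x,\kappa^\pm_{s,\epsilon})=0$. For $\epsilon=0$ this equation is affine in $v$ with coefficient $\partial_\sigma\zeta_s^\pm$, which is nonzero for small $\eta$ and $\varphi$. So it has a smooth solution for small $\epsilon$.

Within $\Nb$, both functions $\zeta_s^\pm$ have the zero set $\Sigma_s:=\{\varsigma_s=0\}$, which is a graph over $\bar x$. On $\Sigma_s$ their gradients point in opposite directions, and the feedbacks $\kappa^\pm_{s,\epsilon}$ coincide.

Fix $\eta$ so small that, for $\varphi=\psi=0$ and $\epsilon=0$, the inequalities in i) and ii) and the second inequality in iv) hold with a margin for both signs. For these values, the motion on $\Sigma_s$ satisfies
\[
\tfrac{d}{dt}|z|^2=-2\eta z_1^2(|z|^2-1-s),\qquad\dot\xi_j=-j\xi_j+\sigma .
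\]
The circle $\{|z|^2=1+s,\ \xi=0\}$ is thus a periodic orbit with multipliers $e^{-2\pi\eta(1+s)}$ and $e^{-2\pi j}$. Circles with parameters $s$ and $s'$ are at least $|s-s'|/3$ apart.

Hyperbolic attracting periodic orbits persist, are locally unique, and depend smoothly on parameters. So if $\varphi,\psi$ are small in the $C^\infty$ topology and $\epsilon$ is small, we obtain orbits $\Gamma_{s,\epsilon}$. Their parametrization by $(s,\theta)$ is $C^1$-close to that of the circles. Items i) to iv) then hold for both signs.

It remains to obtain v). Let $\Omega\ne0$ be the homogeneous part of lowest degree, say $D$, of $d\wedge f$. Then $\epsilon^{2-D}d_\epsilon\wedge f_\epsilon\to\Omega$ locally uniformly. Let $d_\epsilon^\perp$ be the component of $d_\epsilon$ orthogonal to $f_\epsilon$. On the open dense set $\mathcal Y:=\{\Omega\neq0,\ f_0\ne0\}\subset\R^{n+2m}$, it follows that
\begin{equation}
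\label{eq:dstar}
\epsilon^{2-D}d_\epsilon^\perp\to d^*\quad\text{locally uniformly},
\end{equation}
where $d^*$ is orthogonal to $f_0$ and satisfies $d^*\wedge f_0=\Omega\ne0$.

By Claim~\ref{clm:loops}, there is $(\gamma,\upsilon)\in\mathcal P$, arbitrarily close to the solution along $\Gamma^\circ$, with $y:=(\gamma(0),\upsilon(0),\dot\upsilon(0))\in\mathcal Y$. The curve $\gamma$ is a graph over $\theta$. Taking for $\varphi$ and $\psi$ the product of $\chi$ with small functions of $\theta$, we can therefore arrange that $\varsigma_0=0$ and $S_0\gamma+\psi(\gamma)=\upsilon$ along $\gamma$. Then $\gamma$ is a periodic orbit of the motion on $\Sigma_0$ for $\epsilon=0$, and so it traces $\Gamma_{0,0}$.

The vector $d^*(y)$ is not tangent to $\gamma$ at $\gamma(0)$. Adding to $\varphi$ a small function that vanishes on $\gamma$, we can also arrange that $\nabla\varsigma_0(\gamma(0))\cdot d^*(y)\ne0$. We now choose the sign for which $\nabla\zeta_0^\pm(\gamma(0))\cdot d^*(y)>0$, and drop it from the notation.

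By ii), $d_\epsilon$ may be replaced by $d_\epsilon^\perp$ in the definition of $E_{0,\epsilon}$. By \eqref{eq:dstar}, $E_{0,\epsilon}$ is then positive at the point of $\Gamma_{0,\epsilon}$ with angle $\theta(\gamma(0))$, for all small $\epsilon>0$. \qed

\section{Proof of Lemma~\ref{lem:defect}}
\label{app:defect}

By analyticity, $F^a-F^e=T^{p+1}h(x,u)+O(T^{p+2})$ for some $p\ge1$ and some analytic $h\not\equiv0$ with $h(0,0)=0$. If $h\wedge f\not\equiv0$, take $d:=h$ and $q:=p$.

Suppose that $h\wedge f\equiv0$. Controllability gives $\rank[A\ B]=n$. As in the proof of Corollary~\ref{cor:rigid}, $h=\omega f$ near the origin for an analytic $\omega\not\equiv0$. Hence
\begin{align*}
F^a(x,u,T)={}&F^e(x,u,T+\omega T^{p+1})\\
&+T^{p+2}h'(x,u)+O(T^{p+3})
\end{align*}
for an analytic $h'$ with $h'(0,0)=0$.

Fix $u=\kappa^T(x)$ and put $y(t):=\zeta(F^e(x,u,t))-\zeta(x)$. From $y(0)=y(T)=0$ we get $\dot y(T)=T\ddot y(0)/2+O(T^2)$. The hypothesis on $\kappa^T$ also implies $\nabla\zeta(x)\cdot f(x,\kappa^0(x))\equiv0$. Differentiating this identity along $f(x,\kappa^0(x))$ gives $\ddot y(0)=-\nabla\zeta\cdot(\partial_uf)\nu+O(T)$. Since $2p+2\ge p+3$,
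\[
y(T+\omega T^{p+1})=-\tfrac12T^{p+2}\omega\,\nabla\zeta\cdot(\partial_uf)\nu+O(T^{p+3}).
\]
Thus \eqref{eq:defect} holds with $q:=p+1$ and $d:=h'-\frac12\omega(\partial_uf)\nu$.

Finally, $B\nu\wedge(Ax+Bu)\not\equiv0$, because $B\ne0$ and $[A\ B]$ is onto. So the part of $d\wedge f$ that is linear in $\nu$ does not vanish identically. \qed

\section{Proof of Theorem~\ref{thm:rigid}}
\label{app:rigid}

The last sentence of the theorem follows from the rest. The model is ES-VSR by Lemma~\ref{lem:compare}. On every bounded time interval, the sampled solutions of the plant converge to the periodic solution as $T\to0$, which excludes PS-US.

To construct $\tilde\alpha$, it suffices to treat $(f_\epsilon,g_\epsilon)$ for one small $\epsilon$ and scale back. Write $g_0(x,u)=A_gx+B_gu$. Let $\mathcal S$ be the nonempty open set of matrices $S$ for which $H:=A_g+B_gS$ is Hurwitz. For $S\in\mathcal S$, put $\tilde A:=A+BS$ and
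\[
P_S(x,v):=(\tilde Ax+Bv)\wedge Hx\wedge B_gv .
\]

\emph{Case 1: $B_g=0$, or $P_S\not\equiv0$ for some $S\in\mathcal S$.}
We first find a template $\hat\alpha$ for $g_0$ under which $f_0$ has a periodic orbit. If $B_g=0$, take any feedback that equals $S_0x$ on $\Gamma^\circ$ and vanishes outside a compact subset of $\R^n\setminus\{0\}$.

Otherwise, consider $(\gamma,\upsilon)$ in the space $\mathcal P$ of Claim~\ref{clm:loops}, and let $v:=\upsilon-S\gamma$. For each $(t,\mu)\in[0,2\pi]\times[0,1]$, the equation
\begin{equation}
\label{eq:stall}
H\gamma(t)+\mu B_gv(t)=0
\end{equation}
defines a subspace of $\mathcal P$ of codimension $n\ge3$, depending smoothly on $(t,\mu)$. The union of this two-parameter family has measure zero. So does the set on which $P_S(\gamma(0),v(0))=0$.

Choose $(\gamma,\upsilon)$ outside both sets and close to the solution along $\Gamma^\circ$. Its image $\Gamma$ is an embedded circle that misses the origin. By analyticity, $P_S(\gamma(t),v(t))$ vanishes only at finitely many points of $\Gamma$.

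Consider the inclusion of Lemma~\ref{lem:thin} for $g_0$, the stabilizer $Sx$, and a feedback $\kappa$ with $\kappa(\gamma(t))=\upsilon(t)$. At $\gamma(t)$, the set $\G$ consists of the left-hand sides of \eqref{eq:stall}. It does not contain zero, and it contains a tangent vector of $\Gamma$ only at the finitely many exceptional points.

At almost every time at which a solution lies in $\Gamma$, its velocity is tangent to $\Gamma$. At almost every time at which it lies in a given finite set, its velocity is zero. Solutions therefore spend zero time in $\Gamma$, so they solve $\dot x=Hx$ and converge to the origin. Lemma~\ref{lem:thin} now gives the desired template.

Let $(\gamma,\upsilon)$ be the $2\pi$-periodic solution just obtained, in either subcase. By controllability, there are $n$ smooth inputs supported in $(0,2\pi)$ whose zero-state responses at time $2\pi$ span $\R^n$. Add a combination of them to $\upsilon$. The implicit function theorem gives smooth $2\pi$-periodic solutions $(\gamma^\epsilon,\upsilon^\epsilon)$ of $\dot x=f_\epsilon(x,u)$ that converge smoothly to $(\gamma,\upsilon)$.

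For small $\epsilon$ the curve $\gamma^\epsilon$ is embedded. So there are maps $\psi^\epsilon$ as in Lemma~\ref{lem:insert} with $(\hat\alpha+\psi^\epsilon)(\gamma^\epsilon)=\upsilon^\epsilon$, and that lemma completes this case.

\emph{Case 2: $B_g\ne0$ and $P_S\equiv0$ for all $S\in\mathcal S$.}
We use the following elementary fact. If linear maps $M_1,M_2$ satisfy $M_1y\wedge M_2y\equiv0$ and $\rank M_2\ge2$, then $M_1$ is a scalar multiple of $M_2$.

Separate $P_S$ by its degree in $v$. Since $H$ is invertible and $n\ge3$, the quadratic part gives $Bv\wedge B_gv\equiv0$. By the above fact applied in $\R^n/\R b$, the linear part gives, for each nonzero $b$ in the range of $B_g$, a scalar $c_b$ such that $\tilde A-c_bH$ has range in $\R b$.

Suppose that $\rank B_g\ge2$. Then $B=cB_g$ with $c\ne0$. For two independent vectors $b,b'$, the matrix $(c_b-c_{b'})H$ has rank at most two, so $c_b=c_{b'}$. It follows that $\tilde A=c'H$ for a scalar $c'$. Repeat this for $S+\Delta\in\mathcal S$ with $\rank B_g\Delta=1$, obtaining a scalar $c''$. Subtraction gives $(c'-c'')H=(c''-c)B_g\Delta$, and comparing ranks gives $c'=c''=c$. Hence $f_0=cg_0$.

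Suppose instead that $B_g$ has range $\R b$. Then $B$ has the same range, and $A-cA_g$ has range in $\R b$ for $c:=c_b$. Controllability forces $c\ne0$.

Replacing $f$ by $f/c$ changes neither its periodic orbits nor the hypotheses. We may thus assume that one of the following holds:
\begin{enumerate}[a)]
\item $g_0=f_0$;
\item for each $x$, both $f_0(x,\cdot)$ and $g_0(x,\cdot)$ map $\R^m$ onto the line $Ax+\R b$.
\end{enumerate}
Apply Proposition~\ref{prop:gate} with $d:=g-f$. In case a), $\hat\alpha$ is also a template for $g_0$. In case b), there is a linear map $J$ with $g_0(x,J(x,u))=f_0(x,u)$, and $J(x,\hat\alpha(x))$ is a template for $g_0$. In both cases, $g_0$ has a template with field $\hat w$. Let $\alpha^\epsilon$ be the stabilizer of $g_\epsilon$ obtained from it by Lemma~\ref{lem:insert} with $\psi^\epsilon=0$.

We verify the hypothesis of Lemma~\ref{lem:thin} for $g_\epsilon$, $\alpha^\epsilon$, $\Gamma:=\Gamma_{0,\epsilon}$ and $\kappa:=\kappa_{0,\epsilon}$, with $\epsilon$ small. Write $\zeta:=\zeta_0$. A solution of the inclusion that starts in $\Gamma$ stays in $\B_R$, by Lemma~\ref{lem:insert}~iii). While it is off $\Gamma$ and $\zeta\le1/4$, we have $\dot\zeta\ge1/2$. So once it leaves $\Gamma$, the function $\zeta$ becomes and remains positive. It is therefore enough to exclude solutions that stay in $\Gamma$ forever. Their velocities lie in $\G(x)\cap\ker\nabla\zeta(x)$ almost everywhere.

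In the limit $\epsilon=0$, the set $\G(x)$ is the segment from $g_0(x,\kappa(x))$ to $\hat w(x)$. In both a) and b), it lies on the line through $X_{0,0}(x)$ and $\hat w(x)$. This line meets $\ker\nabla\zeta(x)$ only at $X_{0,0}(x)$. By compactness, for small $\epsilon$ every $v\in\G(x)\cap\ker\nabla\zeta(x)$ satisfies $\nabla\theta\cdot v\ge1/4$. A solution that stays in $\Gamma$ must therefore visit every point of $\Gamma$.

Now take $x\in\Gamma$ with $E_{0,\epsilon}(x)>0$, and consider on $[0,1]$ the function
\[
\mu\mapsto\nabla\zeta(x)\cdot g_\epsilon\big(x,\kappa(x)+\mu(\alpha^\epsilon(x)-\kappa(x))\big).
\]
It equals $E_{0,\epsilon}(x)>0$ at $\mu=0$ and is at least $1/2$ at $\mu=1$. Its derivative varies by only $O(\epsilon)$, because $g_0$ is linear. If it had a zero, its derivative would be negative at one point and at least $1/2$ at another. So it is positive on $[0,1]$.

Hence $\G\cap\ker\nabla\zeta$ is empty on an open arc of $\Gamma$, and no solution stays in $\Gamma$ forever. Lemma~\ref{lem:thin} gives a stabilizer of $g_\epsilon$ that equals $\kappa$ on $\Gamma$. Under it, $\Gamma$ is a periodic orbit of $f_\epsilon$. \qed

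\section{Proof of Theorem~\ref{thm:fail}}
\label{app:fail}

\emph{Step 1: one-step estimates.}
Take $q$ and $d$ from Lemma~\ref{lem:defect}, and apply Proposition~\ref{prop:gate}. Apply Lemma~\ref{lem:insert} with $g=f$ and $\psi^\epsilon=0$. Fix a small $\epsilon>0$ and rescale the states and inputs of both models by it. Then \eqref{eq:defect} holds with $d_\epsilon$. From now on we omit $\epsilon$ and write $\alpha$ for $\alpha^\epsilon$.

The model under $\alpha$ is ES-VSR, and its solutions approach the continuous-time ones on bounded time intervals. Together with Proposition~\ref{prop:gate}~i) and Lemma~\ref{lem:insert}~iii), this shows that, for all small periods:
\begin{enumerate}[(P1)]
\item solutions of the model under $\alpha$ that start in $\Nb$ stay in $\B_R$;
\item a step under $\alpha$ from $x\in\B_R$ has length at most $WT$; it increases $\zeta_s$ by at least $T/4$ if $\zeta_s(x)\le1/4$, and it ends in $\{\zeta_s\ge1/8\}$ if $\zeta_s(x)\ge1/8$.
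\end{enumerate}
Since $f_0$ is linear and $\epsilon$ is small, we also have
\begin{equation}
\label{eq:slope}
\partial_\mu\big[\nabla\zeta_s\cdot f\big(x,\kappa_s+\mu(\alpha-\kappa_s)\big)\big]\ge1/2
\end{equation}
for $x\in\Nb$ and $|\mu|\le1$.

Apply the implicit function theorem to $[\zeta_s(F^e)-\zeta_s]/T$ along the line in \eqref{eq:slope}. It gives a feedback $\kappa_s^T(x)$ on that line, smooth in $(x,s,T)$, with $\kappa_s^0=\kappa_s$ and
\begin{equation}
\label{eq:hold}
\zeta_s\big(F^e(x,\kappa_s^T(x),T)\big)=\zeta_s(x),\qquad x\in\Nb .
\end{equation}

Consider a step of the \emph{model} from $x\in\Nb$ with input $\kappa_s^T+\mu(\alpha-\kappa_s^T)$, where $0\le\mu\le1$. By \eqref{eq:defect}, \eqref{eq:slope} and Proposition~\ref{prop:gate}~ii), its increments satisfy, for small $T$,
\begin{align}
\Delta\zeta_s&\ge T\big(\mu/4+T^q(E_s(x)-CT)\big),\label{eq:dz}\\
\Delta\theta&\ge T(1/4-C\mu),\qquad|\Delta\theta|+|\Delta x|\le CT.\label{eq:dth}
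\end{align}
Here and below, $C\ge1$ is independent of $s$, of $T$ and of the index $j$ introduced next.

Shift $\theta$ so that $E_0>0$ at the point of $\Gamma_0$ where $\theta=0$, and let $|\theta|\in[0,\pi]$ denote the distance to zero on the circle. There are $a\in(0,\pi/4)$ and $c_0,\bar s>0$ such that, for $s\le\bar s$, we have $E_s\ge2c_0$ at all points with $|\theta|\le3a$ within a fixed distance of $\Gamma_s$.

\emph{Step 2: the law.}
Put $s_j:=2^{-j}\bar s$ and $\delta_j:=\bar\delta s_j$ for $j\ge1$, where $\bar\delta$ is small. We write the index $j$ in place of $s_j$. Let $\Nb_j$ be the closed $\delta_j$-neighborhood of $\Gamma_j$. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, supported in $\Nb_j$ and equal to one near $\Gamma_j$. Denote its Lipschitz constant by $\Lambda_j$.

We choose periods $\tau_j\ge\tau_j'>\tau_{j+1}$ recursively, with $\tau_j\to0$, and put $\ell_j:=c\ln(1/\tau_j)$. Each $\tau_j$ can be taken as small as the following steps require. There are two cases.

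If \eqref{eq:log} fails, there is $c>0$ with $L(T)\ge c\ln(1/T)$ for arbitrarily small $T$. Take such a period $\tau_j=\tau_j'$ with $\ell_j\ge\Lambda_j$, and define on $\Nb_j$
\[
1-\mu(x,\tau_j):=\chi_j(x)\,(1-\ell_j|\zeta_j(x)|)_+ .
\]

If only \eqref{eq:bounded} fails, let $c:=1$. Take $\tau_j$ with $L(\tau_j)\ge\Lambda_j$, and then $\tau_j'<\tau_j$ with $L(\tau_j')\ge\Lambda_j+\ell_j$. Define on $\Nb_j$
\begin{align*}
1-\mu(x,\tau_j)&:=\chi_j(x)\,\phi_1(\theta(x)),\\
1-\mu(x,\tau_j')&:=\chi_j(x)\,\phi_2(\theta(x))\,(1-\ell_j|\zeta_j(x)|)_+ .
\end{align*}
Here $\phi_1$ and $\phi_2$ are smooth with values in $[0,1]$. The function $\phi_1$ equals one for $|\theta|\le2a$ and zero for $|\theta|\ge3a$. The function $\phi_2$ equals zero for $|\theta|\le a$ and one for $|\theta|\ge2a$.

Call a step \emph{special of index} $j$ if $x\in\Nb_j$ and $T\in\{\tau_j,\tau_j'\}$, and \emph{ordinary} if it is not special of any index. In both cases, set
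\[
U(x,T):=\kappa_j^T(x)+\mu(x,T)\big(\alpha(x)-\kappa_j^T(x)\big)
\]
for special steps. For ordinary steps, set $U(x,T):=\alpha(x)$ and $\mu:=1$. The choice of periods ensures that $U$ has gain $L$.

\emph{Step 3: the plant does not converge.}
Start on $\Gamma_j$. Use the period $\tau_j$ when $|\theta|\le2a$ and $\tau_j'$ otherwise. As long as $\zeta_j=0$ and $\chi_j=1$, we have $\mu=0$. By \eqref{eq:hold}, the next state again satisfies $\zeta_j=0$, and it equals $x+TX_j(x)+O(T^2)$.

The orbit $\Gamma_j$ has a smooth strict local Lyapunov function for the flow of $X_j$ on $\{\zeta_j=0\}$. Fix a small sublevel set of it contained in $\{\chi_j=1\}$. If $\tau_j$ is small enough, this set is invariant under the above steps. The solution thus stays in $\Nb$ forever. Since $\Nb$ is compact and misses the origin, this proves ii).

\emph{Step 4: a solution of the model uses only one index.}
Consider a solution of the model with small, otherwise arbitrary, periods. Suppose that a special step of index $j$ ends at $x$, and that the next special step starts at $x'$ and has index $i$. We may assume $C\tau_j\le\delta_j$, so that $\dist(x,\Gamma_j)\le2\delta_j$.

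The steps in between are ordinary, and $\zeta_j(x')<1/8$. By (P1) and (P2), each of them increases $\zeta_j$ by at least $T/4$. Their total length is therefore at most
\begin{equation}
\label{eq:length}
4W\big(\zeta_j(x')-\zeta_j(x)\big)\le|s_i-s_j|/8+C(\delta_i+\delta_j),
\end{equation}
where we used Proposition~\ref{prop:gate}~iv) and the fact that $\zeta_i$ vanishes on $\Gamma_i$. The same item gives
\[
|x'-x|\ge|s_i-s_j|/4-\delta_i-2\delta_j .
\]
If $i\ne j$, then $\delta_i,\delta_j\le2\bar\delta|s_i-s_j|$, and the two bounds are incompatible for small $\bar\delta$. Hence $i=j$, and \eqref{eq:length} shows that the intermediate states lie in $\Nb$.

Call the stretch of a solution from its first special step to its last one, or to infinity if there is no last one, its \emph{window}. We have shown that the window involves a single index $j$ and lies in $\Nb$.

\emph{Step 5: the window has bounded duration.}
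Write $\zeta:=\zeta_j$, $\ell:=\ell_j$ and $\rho:=\tau_j^q$, and take $\tau_j$ so small that $\tau_j\ell\le1$. By (P2), \eqref{eq:dz} and the definition of $\mu$, each step in the window satisfies \eqref{eq:dth} and the following:
\begin{enumerate}[a)]
\item $\Delta\zeta\ge T(\mu/4-C\rho)$;
\item $\Delta\zeta\ge0$ if $|\theta|\le3a$, and $\Delta\zeta\ge c_0\rho T$ if $|\theta|\le a$;
\item $\mu\ge\min\{1,\ell|\zeta|\}$ if $|\theta|\ge3a$;
\item $T\ell\le1$ if $\mu<1$.
\end{enumerate}
For the second part of b), note that a step with $|\theta|\le a$ has either $\mu=1$ or $T=\tau_j$.

Consider an initial part of the window whose duration $t$ satisfies $4C\rho t\le1$. Since $|\zeta|<1/8$ on $\Nb$, summing a) gives
\begin{equation}
\label{eq:summu}
\sum_kT_k\mu_k\le2 .
\end{equation}
By \eqref{eq:dth}, the angle $\theta$, lifted to $\R$, advances by at least $t/4-2C$. We will show that it advances by at most a constant $\Theta$ independent of $j$ and $t$.

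Call $\{|\theta|\le a\}$ the \emph{near sector} and $\{|\theta-\pi|\le a\}$ the \emph{far sector}. For small periods, $|\Delta\theta|\le a/2$. An advance of $2\pi(i+2)$ then includes at least $i$ disjoint \emph{crossings} of each sector. By a crossing we mean a run of consecutive steps, all starting in that sector, of total duration at least $a/C$.

Let $\zeta_*:=8C\rho/\ell$, and assume $8C\rho\le1$. By a) and c),
\begin{equation}
\label{eq:amp}
\Delta\zeta\ge\frac T8\min\{1,\ell|\zeta|\}\quad\text{if }|\theta|\ge3a\text{ and }|\zeta|\ge\zeta_* .
\end{equation}
Together with b) and d), this shows that $\zeta$ can decrease only from values with $|\zeta|<\zeta_*$, and then by at most $\zeta_*$. The part of the window under consideration therefore splits into three consecutive, possibly empty, phases:
\begin{itemize}
\item in the first, $\zeta<-\zeta_*$ and $\zeta$ is nondecreasing;
\item in the second, $-2\zeta_*\le\zeta<\zeta_*$;
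\item in the third, $\zeta\ge\zeta_*$ and $\zeta$ is nondecreasing.
\end{itemize}

By b), a crossing of the near sector raises $\zeta$ by at least $c_0\rho a/C$. This exceeds $3\zeta_*$ once $\ell$ is large. So the second phase contains at most one such crossing.

In the first and third phases, consider the steps in the far sector that have $\mu<1$. By c), they start with $\zeta_*\le|\zeta|<1/\ell$. By \eqref{eq:amp} and d), each of them multiplies $-\zeta$ by at most $e^{-T\ell/8}$ in the first phase, and multiplies $\zeta$ by at least $e^{T\ell/16}$ in the third. In either phase, their total duration is therefore at most
\[
\frac{16}{\ell}\ln\frac1{\ell\zeta_*}+1\le\frac{16\,q\ln(1/\tau_j)}{\ell}+1=\frac{16q}{c}+1 .
\]
This is where the logarithmic gain is used. By \eqref{eq:summu}, the steps with $\mu=1$ last at most $2$ in total. So each of these two phases contains at most $(16q/c+3)C/a$ crossings of the far sector.

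This gives the constant $\Theta$, and hence $t<t^*:=4\Theta+8C+1$. Since $t^*$ does not depend on $j$, we may require $4C\tau_j^q(t^*+1)\le1$ for all $j$. A window longer than $t^*$ would then have an initial part with duration $t\in(t^*,t^*+1]$ to which the argument applies. This is a contradiction, so every window lasts at most $t^*$.

\emph{Step 6: the model is ES-VSR.}
Before and after its window, a solution is a solution of the model under $\alpha$. During the window it lies in $\Nb\subset\{r_1\le|x|\le r_2\}$, for some $0<r_1<r_2$ in the rescaled coordinates.

Let $M\ge r_2$, and let $K,\lambda$ be the corresponding constants for the model under $\alpha$. Concatenating the three parts gives
\[
|x_k|\le K^2\,\frac{r_2}{r_1}\,e^{\lambda t^*}\,|x_0|\,e^{-\lambda t_k}
\]
for all $x_0\in\B_M$ and all sequences of sufficiently small periods. This proves i). The new constants are independent of $M$ if $K$ and $\lambda$ are. Scaling back completes the proof. \qed

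\begin{thebibliography}{99}

\bibitem[Andrieu and Prieur(2010)]{AP10}
Andrieu, V., Prieur, C., 2010. Uniting two control Lyapunov functions for affine systems. IEEE Trans. Automat. Control 55, 1923--1927.

\bibitem[Clarke et~al.(1998)]{CLS98}
Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., 1998. Asymptotic stability and smooth Lyapunov functions. J. Differential Equations 149, 69--114.

\bibitem[Duff(1953)]{Duff53}
Duff, G.F.D., 1953. Limit-cycles and rotated vector fields. Ann. of Math. 57, 15--31.

\bibitem[Heymann(1968)]{Hey68}
Heymann, M., 1968. Comments on ``On pole assignment in multi-input controllable linear systems''. IEEE Trans. Automat. Control 13, 748--749.

\bibitem[Jurdjevic and Quinn(1978)]{JQ78}
Jurdjevic, V., Quinn, J.P., 1978. Controllability and stability. J. Differential Equations 28, 381--389.

\bibitem[Lin(2020)]{Lin20}
Lin, W., 2020. When is a nonlinear system semiglobally asymptotically stabilizable by digital feedback? IEEE Trans. Automat. Control 65, 4584--4599.

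\bibitem[Ne\v{s}i\'c and Laila(2002)]{NL02}
Ne\v{s}i\'c, D., Laila, D.S., 2002. A note on input-to-state stabilization for nonlinear sampled-data systems. IEEE Trans. Automat. Control 47, 1153--1158.

\bibitem[Ne\v{s}i\'c and Teel(2004)]{NT04}
Ne\v{s}i\'c, D., Teel, A.R., 2004. A framework for stabilization of nonlinear sampled-data systems based on their approximate discrete-time models. IEEE Trans. Automat. Control 49, 1103--1122.

\bibitem[Ne\v{s}i\'c et~al.(1999)]{NTK99}
Ne\v{s}i\'c, D., Teel, A.R., Kokotovi\'c, P.V., 1999. Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations. Systems Control Lett. 38, 259--270.

\bibitem[Proskurnikov(2020)]{Pro20}
Proskurnikov, A.V., 2020. Does sample-time emulation preserve exponential stability? In: Proc. 23rd ACM Int. Conf. on Hybrid Systems: Computation and Control.

\bibitem[Teel and Praly(2000)]{TP00}
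Teel, A.R., Praly, L., 2000. A smooth Lyapunov function from a class-$\KL$ estimate involving two positive semidefinite functions. ESAIM Control Optim. Calc. Var. 5, 313--367.

\bibitem[Vallarella et~al.(2021)]{VCH21}
Vallarella, A.J., Cardone, P., Haimovich, H., 2021. Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models. Automatica 131, 109742. arXiv:2007.14011.

\bibitem[Vallarella and Haimovich(2019)]{VH19}
Vallarella, A.J., Haimovich, H., 2019. State measurement error-to-state stability results based on approximate discrete-time models. IEEE Trans. Automat. Control 64, 3308--3315.

\bibitem[Vallarella and Haimovich(2022)]{VH22}
Vallarella, A.J., Haimovich, H., 2022. On the stability of nonlinear sampled-data systems and their continuous-time limits. arXiv:2202.10549.

\bibitem[Wilson(1966)]{Wil66}
Wilson, F.W., 1966. On the minimal sets of non-singular vector fields. Ann. of Math. 84, 529--536.

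\end{thebibliography}

\end{document}
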